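\documentclass[twoside,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\mathfrak{p}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cD}{\textup{(D)}}
\newcommand{\cS}{\textup{(S)}}

\title{Competitive outcomes under share maximization:\\
a classification of polyhedral electricity and carbon markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

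\begin{document}
\maketitle

\begin{abstract}
We study producers that maximize the quantity they sell and never bid below marginal cost. Bossy, Ma\"izi and Pourtallier showed that on an isolated power market, bidding at cost is then dominant and all Nash equilibria give the competitive shares. Among the markets whose demand, network and carbon rules form a linear program, we determine all those in which these properties hold for every choice of costs, capacities and owners. Dominance holds exactly when every elementary re-dispatch either moves all outputs in the same direction or exchanges two outputs one for one. Uniqueness holds exactly when the market is M$^\natural$-concave. We compute the largest factor by which bidding above cost can multiply a producer's sales. When it exceeds one, no mechanism guarantees an efficient dispatch under private costs. Lossless transport networks with storage have both properties, whereas a DC network with a cycle has neither for suitable demands and line limits. With three emission rates, or two rates and two periods, a tax is the only convex piecewise linear carbon charge that keeps either property for all step demands.

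\medskip
{AMS 2020 Subject Classifications 91A80, 91B26, 90C31.}
\end{abstract}

\section{Introduction}

This paper asks which couplings of an electricity market, whether with a carbon market, with other zones or with other delivery periods, keep its outcome competitive when producers compete for market share.

The question comes from the work of Bossy, Ma\"izi and Pourtallier \cite{BMP} (see also \cite{BMP13}). Their producers maximize the quantity they sell and may not bid below marginal cost. For an isolated power market they prove two properties \cite[Proposition 3.2]{BMP}: bidding at marginal cost is a dominant strategy, and all Nash equilibria give the same market shares. Both hold however few and however large the producers are. They then use this uniqueness to study a carbon auction coupled with one period of the power market, in order to learn when a carbon market is an efficient instrument. That analysis ends with a range of carbon prices. It leaves open which feature of the isolated market removes market power, and which couplings preserve it.

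A small example shows what can go wrong. Suppose that demand and an emission cap both bind, and that gas, coal and lignite emit $0.4$, $0.9$ and $1.1$ tonnes per MWh. Replacing $2$ MWh of gas and $5$ MWh of lignite by $7$ MWh of coal changes neither output nor emissions. If coal and lignite are marginal, the owner of the gas and coal plants can therefore withhold $2$ MWh and sell $7$. We call such an elementary re-dispatch a \emph{circuit} of the market.

We show that circuits settle the question for every market whose demand, network, storage and emission rules are described by a linear program. We fix the market and require each property for all costs, capacities and ownership structures (Theorem~\ref{thm:main}).
\begin{itemize}
\item \emph{Dominance.} Bidding at cost is dominant if and only if every circuit is one-signed or is a one-for-one exchange of two outputs. Otherwise there is an industry with no competitive equilibrium, even in correlated strategies.
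\item \emph{Security.} Bidding at cost guarantees each producer its competitive share if and only if no circuit raises two outputs together.
\item \emph{Uniqueness.} All Nash equilibria give the competitive shares if and only if both conditions hold. The same is then true of all coarse correlated equilibria.
\end{itemize}
Theorem~\ref{thm:ratio} gives the exact worst-case gain from bidding above cost, for any set of plant locations. Corollary~\ref{cor:mech} shows that when dominance fails, no other auction format guarantees efficiency under private costs. Table~\ref{tab} lists the consequences for the usual designs. For the single-unit producers of \cite{BMP} we also obtain a positive result: if the inverse demand is continuous and the two markets are cleared jointly, every pure Nash equilibrium is efficient (Proposition~\ref{prop:single}).

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
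\hline
Market & Dominance & Security & Uniqueness\\
\hline
Lossless transport and storage, with a carbon tax & yes & yes & yes\\
Transport or storage with losses & no & yes & no\\
Renewable quota (one period, two technologies) & yes & no & no\\
DC network with a cycle & no & no & no\\
Emission cap (three rates, or two rates and two periods) & no & no & no\\
\hline
\end{tabular}
\caption{``Yes'' means for every market of that kind; ``no'' means that the property fails for some.}
\label{tab}
\end{table}

Most work on strategic bidding in coupled markets assumes profit maximization. In that setting it is well known that a firm can exploit loop flows \cite{CHH} or use permits to exclude rivals \cite{ME}. Carbon auctions are studied in \cite{GIL}, and \cite{BGJV} uses joint clearing with the same lower bound on bids as ours. Uniqueness of equilibrium payoffs for single-item sellers facing a gross substitutes buyer is proved in \cite{BNP}. Our producers are closer to the value maximizers of online advertising \cite{WCNT,LSW}. In particular, dominance for a single-unit producer is an instance of the monotonicity principle in \cite{WCNT}.

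Our tools descend from comparative statics. Conformal decomposition into elementary vectors is due to Rockafellar \cite{Roc69}, and Granot and Veinott \cite{GV} used it to follow the effect of parameter changes in network flows. Baldwin and Klemperer \cite{BK} classify valuations by the directions in which demand changes, and our security condition is their condition for substitutes. Substitutes and the law of aggregate demand are separated in \cite{MS}. Together they yield strategy-proofness and invariant numbers of contracts in matching \cite{HM}, and our proof that the two conditions suffice for uniqueness follows that pattern. The gain in Theorem~\ref{thm:ratio} is an incentive ratio in the sense of \cite{CDZ}, and its value is a variant of the circuit imbalance \cite{ENV}. To our knowledge, the equivalences with equilibrium properties, the dominance class (which allows complements) and the exact gain are new.

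Section~\ref{sec:model} describes the markets and the game. Section~\ref{sec:class} proves the classification, and Section~\ref{sec:design} applies it to networks and carbon instruments. The longer proofs are in the Appendix.

\section{Market coupling mechanism}\label{sec:model}

\subsection{Electricity market}

Electricity is injected at a finite set $K=\{1,\dots,n\}$ of \emph{sites}. A site specifies what the operator distinguishes about a MWh apart from its price, such as its location, delivery period and technology. For a vector $z\in\R^n$ of injections, $B(z)$ denotes the largest value of consumption, net of network and carbon charges, that the operator can obtain from $z$. We set $B(z)=-\infty$ if $z$ cannot be accepted, and we call $B$ the \emph{market}.

\begin{assumption}\label{ass:B}
The function $B:\R^n\to\R\cup\{-\infty\}$ is concave and polyhedral (its hypograph is a polyhedron). It is finite at $0$ and equal to $-\infty$ outside $\R^n_+$.
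\end{assumption}

Polyhedral functions are the value functions of linear programs. The assumption is in force throughout, except in Remark~\ref{rem:general} and Proposition~\ref{prop:single}. A \emph{step demand} is described by its utility $V$, a concave piecewise linear function on an interval $[0,\bar q]$ with $\bar q>0$, equal to $-\infty$ elsewhere. The isolated power market is the case $n=1$, $B=V$.

\subsection{Carbon market}

Consider $T$ periods and $m$ technologies with emission rates $0\le e_1<\dots<e_m$. The sites are the pairs $(t,k)$, and the market is
\begin{equation}\label{eq:carbon}
B(z)=\sum_{t=1}^T V_t\Big(\sum_k z_{tk}\Big)-G\Big(\sum_{t,k}e_kz_{tk}\Big),\qquad z\ge0 .
\end{equation}
The \emph{carbon charge} $G:\R_+\to\R\cup\{+\infty\}$ is convex, polyhedral and finite near $0$, with $G(0)=0$. Its slope is the carbon price. A tax is $G(E)=\tau E$. A stock $\Omega$ of allowances with penalty rate $\pen$, as in \cite{BMP}, is $G(E)=\pen(E-\Omega)^+$. Hard caps and price collars also have this form.

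In \eqref{eq:carbon} the allowances are allocated together with the dispatch, whereas \cite{BMP} sells them in a separate auction. Separate auctions are covered by Corollary~\ref{cor:mech}.

\subsection{Producers and joint clearing}

An \emph{industry} is a finite set $U$ of production units, partitioned into the portfolios $U_1,\dots,U_J$ of $J$ producers. Unit $u$ has a site, a capacity $\kappa_u>0$ and a non-decreasing marginal cost $c_u:[0,\kappa_u]\to\R$. Several units may share a site. For $x\in\R^U$, the vector $\pi x\in\R^n$ is obtained by adding the entries of $x$ site by site.

A strategy $s_j$ of producer $j$ gives each $u\in U_j$ a non-decreasing bid $s_u:[0,\kappa_u]\to\R$ that satisfies the no-loss constraint $s_u\ge c_u$. The \emph{marginal cost strategy} $C_j$ takes $s_u=c_u$. We write $\bs=(s_1,\dots,s_J)$ and $\bC=(C_1,\dots,C_J)$.

\begin{definition}[Clearing quantities]\label{def:clear}
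The dispatch $x(\bs)$ maximizes
\begin{equation}\label{eq:clear}
F_{\bs}(x)=B(\pi x)-\sum_{u\in U}\int_0^{x_u}s_u(q)\,dq\qquad\text{over }0\le x\le\kappa .
\end{equation}
Among several maximizers, it is the one that minimizes $R(x)=\sum_u(\kappa_u-x_u)^2/\kappa_u$. The share of producer $j$ is $\varphi_j(\bs)=\sum_{u\in U_j}x_u(\bs)$.
\end{definition}

For constant bids on an isolated market, the tie rule is the proportional rule of \cite{BMP}. Payments play no role, provided that each accepted MWh receives at least its bid. A dispatch is \emph{efficient} if it maximizes $F_{\bC}$, and the numbers $\varphi_j(\bC)$ are the \emph{competitive shares}.

\section{Nash equilibrium analysis}

Each producer maximizes its share. A \emph{coarse correlated equilibrium} is a random profile $\bs$ such that
\[
\mathbb E\,\varphi_j(\bs)\ge\mathbb E\,\varphi_j(s_j',\bs_{-j})\qquad\text{for every $j$ and every strategy $s_j'$},
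\]
where the shares are assumed measurable. Mixed Nash equilibria are a special case, and a pure Nash equilibrium is a deterministic one.

\subsection{Equilibria of a general coupled market}\label{sec:class}

\begin{definition}[Cells and circuits]
For $p\in\R^n$, the set $P(p)$ of maximizers of $B(z)-p\cdot z$ is called a \emph{cell} if it is non-empty. For a cell $P$, let $L(P)$ be the linear span of $P-P$. A \emph{circuit} of $B$ is a non-zero vector of some $L(P)$ whose support is minimal among the non-zero vectors of that space.
\end{definition}

Up to scaling there are finitely many circuits, and $-d$ is a circuit whenever $d$ is. A \emph{swap} is a vector with exactly two non-zero entries, whose sum is zero. We consider two conditions on the market:
\begin{itemize}
\item[\cD] every circuit is a swap or has all its non-zero entries of the same sign;
\item[\cS] every circuit has at most one positive entry and at most one negative entry.
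\end{itemize}

\begin{theorem}\label{thm:main}
Let $B$ satisfy Assumption~\ref{ass:B}. In each of the following groups, the three statements are equivalent.
\begin{itemize}
\item[(i)] \emph{Dominance.}
 \begin{itemize}
 \item[(a)] Condition \cD{} holds.
 \item[(b)] In every industry, $\varphi_j(\bs)\le\varphi_j(C_j,\bs_{-j})$ for all $j$ and $\bs$.
 \item[(c)] Every industry has a coarse correlated equilibrium whose expected shares are competitive.
 \end{itemize}
\item[(ii)] \emph{Security.}
 \begin{itemize}
 \item[(a)] Condition \cS{} holds.
 \item[(b)] In every industry, $\varphi_j(C_j,\bs_{-j})\ge\varphi_j(\bC)$ for all $j$ and $\bs$.
 \item[(c)] In every industry of single-unit producers, all pure Nash equilibria give the competitive shares.
 \end{itemize}
\item[(iii)] \emph{Uniqueness.}
 \begin{itemize}
 \item[(a)] Conditions \cD{} and \cS{} hold, that is, every circuit is a swap or has a single non-zero entry.
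 \item[(b)] In every industry, all pure Nash equilibria give the competitive shares.
 \item[(c)] In every industry, all coarse correlated equilibria give the competitive shares almost surely.
 \end{itemize}
\end{itemize}
\end{theorem}

\begin{remark}
Condition (iii)(a) says that $B$ is M$^\natural$-concave. Indeed, a polyhedral concave function is M$^\natural$-concave if and only if its cells are generalized polymatroids \cite{MuSh}. By Tomizawa's theorem \cite{Fuj}, a pointed polyhedron is a generalized polymatroid if and only if each edge is parallel to a coordinate vector or to a swap. Finally, edges of cells are cells, and a space spanned by coordinate vectors and swaps has no other support-minimal vectors. The proofs below do not use this identification.
\end{remark}

To measure the failure of dominance, write $d=d^+-d^-$ for the positive and negative parts of a vector. The \emph{leverage} of a set $A\subseteq K$ of sites is
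\begin{equation}\label{eq:rho}
\rho(A)=\max\Big(\{1\}\cup\Big\{\frac{1}{|d_i|}\sum_{k\in A}d_k^+\ ;\ d\text{ a circuit},\ i\in A,\ d_i<0\Big\}\Big).
\end{equation}

\begin{theorem}\label{thm:ratio}
In every industry, a producer $j$ whose units are at sites of $A$ satisfies
\[
\varphi_j(\bs)\le\rho(A)\,\varphi_j(C_j,\bs_{-j})\qquad\text{for all }\bs .
\]
If $\rho(A)>1$, equality holds with non-zero shares for some industry and some profile. Moreover, $\rho(K)=1$ if and only if \cD{} holds.
\end{theorem}

Since $\rho(\{k\})=1$, the marginal cost strategy is dominant in every market for a producer located at a single site.

By a \emph{mechanism} we mean any procedure in which each producer chooses a plan of action from a set that does not grow when its costs rise, and the plans determine a possibly random dispatch. The no-loss constraint has this form. An allowance auction followed by a power auction is therefore a mechanism.

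\begin{corollary}\label{cor:mech}
Suppose that \cD{} fails. Then there is an industry with at most two producers, in which one unit has one of two equally likely costs known only to its owner, such that no mechanism has a Bayesian Nash equilibrium whose dispatch is almost surely efficient.
\end{corollary}

When \cD{} holds, Definition~\ref{def:clear} achieves efficiency in dominant strategies. Hence \cD{} is the exact condition under which efficiency can be guaranteed with private costs.

\subsubsection{Re-dispatch after a mark-up}

A vector $d\in\R^U$ is a \emph{move} if either it is a swap between two units at the same site, or its support contains at most one unit per site and $\pi d$ is a circuit. We say that $d$ \emph{conforms} to $v$ if $d_uv_u>0$ whenever $d_u\ne0$. The following lemma, proved in Appendix~\ref{app:redispatch}, gives all the sufficiency statements.

\begin{lemma}\label{lem:redispatch}
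Let $\bs\le\bs'$ be two profiles that differ only on a set $M$ of units. Then $x(\bs')-x(\bs)$ is a finite (possibly empty) sum of moves, each of which conforms to $x(\bs')-x(\bs)$ and has a negative entry at a unit of $M$.
\end{lemma}

\subsubsection{Test industries}

For the converse statements we turn a circuit into an industry. Let $d$ be a circuit in $L(P)$, where $P=P(p)$. Take $\bar z$ in the relative interior of $P$, and scale $d$ so that $\bar z\pm d/2\in P$. Put $a_k=\bar z_k-|d_k|/2$. Then $a\ge0$, and both $a+d^-=\bar z-d/2$ and $a+d^+=\bar z+d/2$ lie in $P$.

Fix $\eta>0$. At each site with $a_k>0$ we place a \emph{base unit} of capacity $a_k$ and cost $p_k-\eta$. At each site with $d_k\ne0$ we place a \emph{flexible unit}, also denoted by $k$, of capacity $|d_k|$. Let $x^-$ and $x^+$ be the dispatches in which the base units run at capacity and the flexible units produce $d^-$ and $d^+$ respectively.

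\begin{lemma}\label{lem:test}
Suppose that the base units bid their cost, that each flexible unit bids $p_k+\mu_k(\cdot)$, and that some $\mu_k$ is a non-zero constant. If $d_k\mu_k\ge0$ for all $k$, then $x^-$ is the only maximizer in \eqref{eq:clear}. If $d_k\mu_k\le0$ for all $k$, then $x^+$ is the only maximizer.
\end{lemma}

\begin{proof}
The objective equals
\[
\big[B(\pi x)-p\cdot\pi x\big]+\eta\sum_{u\text{ base}}x_u-\sum_{k\text{ flexible}}\int_0^{x_k}\mu_k .
\]
In the first case $x^-$ maximizes each term separately, so every maximizer $x$ does too. Thus $\pi x\in P$, the base units run at capacity, and $x$ agrees with $x^-$ on some flexible unit. The vector $\pi x-\pi x^-$ lies in $L(P)$ and its support is strictly contained in $\supp d$. It is therefore zero, and $x=x^-$. The second case is symmetric.
\end{proof}

\subsubsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
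Apply Lemma~\ref{lem:redispatch} to $x=x(C_j,\bs_{-j})$ and $y=x(\bs)$, with $M=U_j$. Each move has a negative entry in $U_j$. By \eqref{eq:rho}, its positive entries in $U_j$ add up to at most $\rho(A)$ times the size of that entry. This also holds for swaps within a site, because $\rho(A)\ge1$. Since the moves conform to $y-x$, summing gives
\[
\sum_{u\in U_j}(y_u-x_u)^+\le\rho(A)\sum_{u\in U_j}(x_u-y_u)^+ .
\]
The last sum is at most $\varphi_j(C_j,\bs_{-j})$. Hence $\varphi_j(\bs)-\varphi_j(C_j,\bs_{-j})\le(\rho(A)-1)\,\varphi_j(C_j,\bs_{-j})$.

Now let $(d,i)$ attain $\rho(A)>1$. In the test industry, give the flexible units the costs
\begin{equation}\label{eq:testcost}
c_i=p_i-\eta,\qquad c_k=p_k\quad(k\ne i).
\end{equation}
Producer $1$ owns the flexible unit $i$ and the flexible units $k\in A$ with $d_k>0$. Every other unit is a separate producer and bids its cost. By Lemma~\ref{lem:test}, the strategy $C_1$ leads to $x^-$ and the share $|d_i|$. Raising the bid of unit $i$ to $p_i+\eta$ leads to $x^+$ and the share $\sum_{k\in A}d_k^+=\rho(A)|d_i|$.

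Clearly \cD{} implies $\rho(K)=1$. Conversely, let $\rho(K)=1$ and let $d$ be a circuit with $d_i<0<d_k$. Applying \eqref{eq:rho} to $d$ and $-d$ gives
$\|d^+\|_1\le|d_i|\le\|d^-\|_1\le d_k\le\|d^+\|_1$. All these are equalities, so $d$ is a swap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i).} Theorem~\ref{thm:ratio} shows that (a) implies (b). Under (b) the profile $\bC$ is a Nash equilibrium, which gives (c).

Suppose that \cD{} fails. Choose a circuit $d$ and a site $i$ with $d_i<0$ and $\|d^+\|_1>|d_i|$, and take the test industry with the costs \eqref{eq:testcost}. Producer $2$ owns the flexible units $k\ne i$ with $d_k<0$, if there are any, and producer $1$ owns all other units. The competitive share of producer $1$ is $\|a\|_1+|d_i|$. If it raises only the bid of unit $i$, to $p_i+\eta$, then Lemma~\ref{lem:test} gives the dispatch $x^+$ against \emph{every} strategy of producer $2$. Its expected share in any coarse correlated equilibrium is thus at least $\|a\|_1+\|d^+\|_1$, and (c) fails.

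\medskip\noindent
\emph{(ii).} Assume \cS, and apply Lemma~\ref{lem:redispatch} to $\bC\le(C_j,\bs_{-j})$. The only negative entry of each move is at a unit of a rival of $j$. No unit of $j$ loses output, which proves (b). If $\bs$ is a pure equilibrium of single-unit producers, then $\varphi_j(\bs)\ge\varphi_j(C_j,\bs_{-j})\ge\varphi_j(\bC)$ for all $j$, that is, $x(\bs)\ge x(\bC)$. No vector with a negative entry conforms to $x(\bs)-x(\bC)$, so Lemma~\ref{lem:redispatch} gives $x(\bs)=x(\bC)$. This proves (c).

Suppose that \cS{} fails, so that some circuit has two positive entries $d_i$ and $d_k$. In its test industry, let each unit be a separate producer. Give the flexible unit $i$ the cost $p_i-\varepsilon$ with $\varepsilon>0$, and each other flexible unit $l$ the cost $p_l$. The competitive dispatch is $x^+$. Let $\bs$ be the profile in which $i$ and $k$ bid $p_i+\eta$ and $p_k+\eta$, and all other units bid their cost. By Lemma~\ref{lem:test} the dispatch is $x^-$, and it remains $x^-$ if $k$ alone returns to its cost.

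If $i$ alone returns to its cost, the lemma shows that $x^-$ is the only maximizer when $\varepsilon=0$. A unique maximizer of a polyhedral concave function on a polytope survives small linear perturbations, so the same holds for small $\varepsilon>0$. As the marginal cost strategy is dominant for single-unit producers, $\bs$ is a Nash equilibrium. Producer $i$ sells $0$ instead of $d_i$, both at $\bs$ and when it bids its cost. Thus (b) and (c) fail.

\medskip\noindent
\emph{(iii).} Assume (a), and put $r_j(\bs)=\varphi_j(C_j,\bs_{-j})-\varphi_j(\bs)$. By (i) and (ii), $(\varphi_j(\bC)-\varphi_j(\bs))^+\le r_j(\bs)$. The entries of a move with a negative entry have a non-positive sum, so Lemma~\ref{lem:redispatch} gives $\sum_j\varphi_j(\bs)\le\sum_j\varphi_j(\bC)$. Consequently every profile satisfies
\begin{equation}\label{eq:regret}
\sum_j|\varphi_j(\bs)-\varphi_j(\bC)|\le2\sum_jr_j(\bs).
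\end{equation}
In a coarse correlated equilibrium $\mathbb E\,r_j\le0$ for all $j$, which proves (c). Clearly (c) implies (b).

Assume (b). Then \cS{} holds by (ii). If \cD{} failed, we could take the equality case constructed for Theorem~\ref{thm:ratio} with $A=K$. There the rivals of producer $1$ play dominant strategies, and producer $1$ attains the upper bound of that theorem. The profile is a pure Nash equilibrium in which producer $1$ sells $\rho(K)>1$ times its competitive share. This contradicts (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mech}]
Take the industry from the proof of (i), and let the cost of unit $i$ be $p_i-\eta$ or $p_i+\eta$. By Lemma~\ref{lem:test}, the only efficient dispatch is $x^-$ for the low cost and $x^+$ for the high cost. Producer $1$ sells strictly more at $x^+$. In an efficient equilibrium it would therefore gain, when its cost is low, by following the plan it uses when its cost is high.
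\end{proof}

\begin{remark}
Inequality \eqref{eq:regret} also applies to repeated play: under \cD{} and \cS, the average distance to the competitive shares is at most twice the sum of the producers' average regrets.

We have allowed negative costs because the cells of a general market may require negative prices. If $p>0$, the test industries have positive costs for small $\eta$ and $\varepsilon$. Such prices can be chosen in all the counterexamples below.
\end{remark}

\subsection{Consequences for coupled market design}\label{sec:design}

Circuits can be read from the constraints of the operator's program. The next lemma is proved in Appendix~\ref{app:networks}.

\begin{lemma}\label{lem:LP}
Suppose that $B(z)=\max\{\sum_\alpha f_\alpha(w_\alpha);\ (z,w)\in\mathcal L\}$ for $z\ge0$, where $\mathcal L$ is a linear space and the $f_\alpha$ are polyhedral concave functions of one variable. Then every circuit of $B$ is the $z$-part of a support-minimal non-zero vector of $\mathcal L$.
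\end{lemma}

One space arises both from a congested line and from a binding cap. For $h\in\R^n$ let $L_h=\{d;\ \one\cdot d=h\cdot d=0\}$. Any three sites with $h_i<h_k<h_l$ carry the support-minimal vector of $L_h$ given by
\begin{equation}\label{eq:triple}
(d_i,d_k,d_l)=\big(-(h_l-h_k),\ h_l-h_i,\ -(h_k-h_i)\big).
\end{equation}
If $L(P)=L_h$ for some cell $P$, this vector violates \cD{} and \cS. It gives some pair of sites a leverage of at least $(h_l-h_i)/\min(h_l-h_k,\,h_k-h_i)\ge2$.

\subsubsection{Networks and storage}

In a \emph{transport network}, each site is attached to a node (a zone in a given period), and a node may have a step demand. Directed links join distinct nodes and represent interconnectors or storage. A link has a capacity and an efficiency $\gamma\in(0,1]$, which is the fraction of the energy sent that arrives. Energy is balanced at each node. A carbon tax may be added: it changes $B$ by a linear function and leaves the cells unchanged.

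\begin{proposition}\label{prop:transport}
Every transport network satisfies \cS. If all efficiencies equal $1$, it also satisfies \cD. For each $\gamma<1$ there is a two-node network with one link, of efficiency $\gamma$, for which $\rho(K)=1/\gamma$.
\end{proposition}

In a \emph{DC network}, the sites are the buses of a connected simple graph, each with a step demand. The flow on a line is its positive susceptance times the difference of the phase angles at its ends, and its absolute value is limited.

\begin{proposition}\label{prop:dc}
\begin{itemize}
\item[(i)] A DC network on a tree satisfies \cD{} and \cS.
\item[(ii)] If the graph has a cycle, then for all susceptances there are line limits and demands for which both conditions fail and $\rho(K)\ge2$.
\item[(iii)] If the graph has a $2$-connected block with $r\ge3$ buses, then for almost all susceptances there are line limits, demands and a pair $A$ of buses with $\rho(A)\ge r/2$.
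\end{itemize}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:networks}. The two properties found in \cite{BMP} thus extend to any number of zones and periods joined by lossless links, and they are lost once Kirchhoff's voltage law matters.

\subsubsection{Carbon instruments}

\begin{proposition}\label{prop:carbon}
Consider the market \eqref{eq:carbon}, with $T$, the rates and $G$ fixed.
\begin{itemize}
\item[(i)] Conditions \cD{} and \cS{} hold for all step demands if $G$ is a tax, or if $m=1$, or if $T=1$, $m=2$ and $e_1=0$.
\item[(ii)] In every other case, \cD{} fails for some step demands. If in addition $m\ge3$ or $T\ge2$, the demands can be chosen so that \cS{} also fails and $\rho(K)\ge2$.
\item[(iii)] If $T=1$ and $G$ is not a tax, the maximum of $\rho(K)$ over all step demands is the largest of the numbers
\[
1,\qquad \frac{e_l}{e_k}\quad(0<e_k<e_l),\qquad \frac{e_l-e_i}{\min(e_l-e_k,\,e_k-e_i)}\quad(e_i<e_k<e_l).
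\]
\end{itemize}
\end{proposition}

\begin{proof}
With a tax, the market is a transport network without links. In the other cases we use Lemma~\ref{lem:LP}, with the output of each period and the total emissions as the variables $w$. If $m=1$, a vector of $\mathcal L$ that involves two sites contains the support of the vector given by their swap. Every circuit is then a swap or has one entry. If $T=1$, the space $\mathcal L$ is defined by two equations, so its support-minimal vectors have at most three non-zero entries. A circuit then has one entry, or two entries with $\one\cdot d=0$ or $e\cdot d=0$, or the form \eqref{eq:triple} with $h=e$, up to scaling. This proves (i) and the upper bound in (iii).

Now let $m\ge2$ and suppose that $G$ is not a tax. Then $G$ has a kink, or its domain ends, at some $\Omega>0$. Choose $\tau$ such that $\Omega$ is the only minimizer of $G(E)-\tau E$, and choose $\bar z$ with positive entries and total emissions $\Omega$. Take $V_t(q)=\bar pq$ on $[0,\bar q_t]$ and the prices $p_{tk}=\lambda-\tau e_k$, with $\lambda$ large. If $Q_t$ is the output of period $t$ and $E$ denotes the emissions, then on the domain of $B$
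\[
B(z)-p\cdot z=(\bar p-\lambda)\sum_tQ_t-\big(G(E)-\tau E\big).
\]
If $\bar p=\lambda$ and $\bar q_t>\sum_k\bar z_{tk}$ for all $t$, the space $L(P(p))$ consists of all changes that preserve emissions. It has the circuit $(e_l,-e_k)$ on any two technologies of one period with $0<e_k<e_l$.

If $\bar p>\lambda$ and $\bar q_t=\sum_k\bar z_{tk}$ for all $t$, it consists of all changes that preserve emissions and the output of each period. For $m\ge3$ it has the circuits \eqref{eq:triple}. For $T\ge2$ it has the circuit $(1,-1,-1,1)$, which exchanges two technologies in one period and reverses the exchange in another. These circuits give (ii) and the lower bound in (iii).
\end{proof}

A renewable quota behaves differently from a cap. Take one period, a renewable site $1$ and a fossil site $2$. Require a renewable fraction $\theta\in(0,1)$, with a penalty rate $\pen>0$ on the shortfall:
\[
B(z)=V(z_1+z_2)-\pen\,\big(\theta z_2-(1-\theta)z_1\big)^+,\qquad z\ge0 .
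\]

\begin{proposition}\label{prop:quota}
For every step demand, this market satisfies \cD{} and violates \cS.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:LP}, a circuit has one entry, is a swap, or is proportional to $(\theta,1-\theta)$. This gives \cD. Let $\lambda$ be the slope of a linear piece of $V$ and let $0<\tau<\pen$. The cell for the prices $(\lambda+\tau(1-\theta),\,\lambda-\tau\theta)$ is a segment with direction $(\theta,1-\theta)$, so \cS{} fails.
\end{proof}

\subsubsection{Single-unit producers under a cap}

We return to the setting of \cite{BMP}: one period, one unit per producer with emission rate $e_u\ge0$, and $G(E)=\pen(E-\Omega)^+$. With three rates and a step demand, there can be non-competitive equilibria, by Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:carbon}. Inefficient pure equilibria disappear when the inverse demand has no jump.

\begin{proposition}\label{prop:single}
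In this setting, replace the step demand by a utility $V$ that is concave and differentiable on $\R$. Under joint clearing, the marginal cost strategies are dominant, and the dispatch of every pure Nash equilibrium is efficient.
\end{proposition}

\begin{proof}
Let $x^\varepsilon$ and $y^\varepsilon$ be the unique maximizers of $F_{(C_u,\bs_{-u})}-\varepsilon R$ and $F_{\bs}-\varepsilon R$. If $y_u^\varepsilon>x_u^\varepsilon$, adding the two strict optimality inequalities gives $\int_{x_u^\varepsilon}^{y_u^\varepsilon}(s_u-c_u)<0$, which is impossible. Letting $\varepsilon\to0$, as in part A of Appendix~\ref{app:redispatch}, proves dominance.

Let $\bs$ be a pure equilibrium, $y=x(\bs)$ and $\lambda=V'(\one\cdot y)$. For each $u$, the dispatch $x(C_u,\bs_{-u})$ also gives unit $u$ the output $y_u$. The two objectives differ by a function of that output alone, so $y$ maximizes $F_{(C_u,\bs_{-u})}$. By the optimality conditions, and because bids are at least costs, there is $\tau_u\in\partial G(e\cdot y)$ such that
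\[
\lambda-\tau_ue_v\ge c_v(y_v-)\ \text{ for all $v$ with }y_v>0,\qquad
\lambda-\tau_ue_u\le c_u(y_u+)\ \text{ if }y_u<\kappa_u .
\]
Put $\tau=\max_u\tau_u$. The first family of inequalities holds for $\tau$ because $\tau$ is one of the $\tau_u$. The second holds for $\tau$ and every $u$ because $e_u\ge0$. These are the optimality conditions for $F_{\bC}$.
\end{proof}

Suppose, in the spirit of \cite[Assumption 3.8]{BMP}, that every efficient dispatch emits more than $\Omega$ under the tax $0$ and less than $\Omega$ under the tax $\pen$. Then every pure equilibrium emits exactly $\Omega$. Indeed, lower emissions would force $\tau=0$ above, and higher emissions would force $\tau=\pen$.

\section{Conclusion}

Share maximization removes market power on an isolated power market because one MWh withheld is replaced by at most one MWh, and no other output falls with it. Among polyhedral markets, this is also necessary for competitive shares in all equilibria of all industries. Dominance alone tolerates outputs that move together, as under a renewable quota, but no other rate of exchange. Losses, loop flows and emission caps introduce such rates, and the leverage measures exactly what they can be worth to a producer.

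For a regulator facing share maximizers, the results point to two designs. A carbon tax is compatible with any ownership structure. A jointly cleared cap is efficient in dominant strategies when every portfolio has leverage one, a condition that can be checked without knowing costs.

Our uniqueness statement concerns shares, since a producer may be indifferent between two of its own units. We have not determined when pure equilibria exist in markets that violate \cD, and the classification of non-polyhedral markets remains open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:redispatch}}\label{app:redispatch}

We use standard facts on polyhedral functions \cite[Sections 19 and 23]{Roc70}. The cells are the projections of the non-vertical faces of the hypograph of $B$. They are finitely many, they cover the domain of $B$, and a non-empty face of a cell is a cell. If a polyhedral concave function $H$ is finite at $\xi$, its directional derivative $H'(\xi;\cdot)$ is positively homogeneous and superadditive, and
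\begin{equation}\label{eq:conic}
H(\xi+v)\le H(\xi)+H'(\xi;v),\qquad\text{with equality for all $v$ near }0 .
\end{equation}

\begin{lemma}\label{lem:local}
Let $H(x)=B(\pi x)-\ell\cdot x$ on $\R^U$. If $H(\xi)$ and $H'(\xi;v)$ are finite, then $v$ is a sum of moves $d^r$ that conform to $v$ and satisfy $H'(\xi;v)=\sum_rH'(\xi;d^r)$.
\end{lemma}

\begin{proof}
The cells are closed and finitely many, so for small $\theta>0$ some cell $P=P(p)$ contains both $\pi\xi$ and $\pi(\xi+\theta v)$. Let $\Gamma$ be the set of vectors $d$ that conform to $v$ and satisfy $\pi(\xi+\theta d)\in P$ for all small $\theta>0$. It is a pointed polyhedral cone containing $v$, and on it $H'(\xi;d)=p\cdot\pi d-\ell\cdot d$ is linear. It therefore suffices to show that a generator $d$ of an extreme ray of $\Gamma$ is a move.

Let $P'$ be the face of $P$ whose relative interior contains $\pi(\xi+\theta d)$ for small $\theta>0$. Then $\pi d\in L(P')$. If $\supp w\subseteq\supp d$ and $\pi w\in L(P')$, then $d\pm\varepsilon w\in\Gamma$ for small $\varepsilon$, so $w$ is a multiple of $d$. If $\supp d$ contains two units of one site, we take for $w$ their swap and conclude that $d$ is such a swap. Otherwise every vector of $L(P')$ supported in $\supp\pi d$ has the form $\pi w$ for some $w$ as above. Thus $\pi d$ is a circuit.
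\end{proof}

\noindent\textbf{A. Removing ties.}
For each closed orthant of $\R^U$, take the cone generated by the moves in that orthant that have a negative entry in $M$. Let $\mathcal K_M$ be the union of these cones. It is closed, because there are finitely many moves up to scaling. No cancellation occurs within an orthant, so the lemma states that $x(\bs')-x(\bs)\in\mathcal K_M$.

For $\varepsilon>0$, the function $F_{\bs}-\varepsilon R$ has a unique maximizer $x^\varepsilon$ over $0\le x\le\kappa$. Comparison with $x(\bs)$ gives $R(x^\varepsilon)\le R(x(\bs))$, and every limit point of $x^\varepsilon$ as $\varepsilon\to0$ maximizes $F_{\bs}$. Hence $x^\varepsilon\to x(\bs)$, and likewise for $\bs'$. It is therefore enough to fix $\varepsilon$ and prove that $y-x\in\mathcal K_M$, where $x$ and $y$ are the unique maximizers of
\[
F=F_{\bs}-\varepsilon R\qquad\text{and}\qquad\widetilde F=F_{\bs'}-\varepsilon R .
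\]
We have $F(w)=B(\pi w)-\sum_u\sigma_u(w_u)$ with each $\sigma_u$ convex, and $F(w)-\widetilde F(w)=\sum_{u\in M}\psi_u(w_u)$ with each $\psi_u$ non-decreasing.

\medskip\noindent\textbf{B. Linearization.}
Write $[\xi,y]$ for the box of points whose coordinates lie between those of $\xi$ and $y$. Let $W=\{u\in M;\ y_u<x_u\}$. Let $\ell_u$ be the slope of the chord of $\sigma_u$ between $x_u$ and $y_u$, with $\ell_u=0$ if they coincide. Put $H(w)=B(\pi w)-\ell\cdot w$. A convex function lies below its chord, so for $w\in[x,y]$
\[
H(w)-H(x)\le F(w)-F(x),\qquad H(w)-H(y)\le F(w)-F(y).
\]
The first inequality shows that
\begin{equation}\label{eq:start}
x\text{ maximizes }H\text{ on }[x,y].
\end{equation}
If $w\in[x,y]$ agrees with $y$ on $W$, then $w_u\le y_u$ for all $u\in M$, and so $F(w)-F(y)\le\widetilde F(w)-\widetilde F(y)$. Hence
\begin{equation}\label{eq:end}
H(w)<H(y)\qquad\text{if }w\in[x,y],\ w_W=y_W\text{ and }w\ne y .
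\end{equation}

\medskip\noindent\textbf{C. Settled points.}
Call $\xi\in[x,y]$ \emph{settled} if $H(\xi)$ is finite and $H(w)\le H(\xi)$ for all $w\in[\xi,y]$ with $w_W=\xi_W$. We claim that the settled points form a closed set.

Let $\xi^\nu\to\xi$ with each $\xi^\nu$ settled. Then $H(\xi)$ is finite, because the domain of $H$ is closed. Suppose that some $w\in[\xi,y]$ has $w_W=\xi_W$ and $H(w)>H(\xi)$, so that $H'(\xi;w-\xi)>0$. Fix a small $\theta\in(0,1)$. For large $\nu$, the point $w^\nu=\xi^\nu+\theta(w-\xi)$ lies in $[\xi^\nu,y]$ and agrees with $\xi^\nu$ on $W$. By \eqref{eq:conic} and superadditivity,
\[
H(w^\nu)=H(\xi)+H'(\xi;w^\nu-\xi)\ge H(\xi^\nu)+\theta H'(\xi;w-\xi)>H(\xi^\nu).
\]
This contradiction proves the claim.

\medskip\noindent\textbf{D. Reaching $y$.}
Let $\mathcal K\subseteq\mathcal K_M$ be the closed cone generated by the moves that conform to $y-x$ and do not vanish on $W$. The set $Z$ of settled points $\xi$ with $\xi-x\in\mathcal K$ is compact, and it contains $x$ by \eqref{eq:start}. Put $N(v)=\sum_{u\in W}|v_u|$, and choose $\xi\in Z$ that minimizes $N(y-\xi)$.

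Suppose that $N(y-\xi)>0$. Consider the moves $d$ that conform to $y-\xi$ and have finite $H'(\xi;d)$. Those with $N(d)=0$ satisfy $H'(\xi;d)\le0$, because $\xi$ is settled. Lemma~\ref{lem:local} applied to $y-\xi$ shows that at least one has $N(d)>0$. Among the latter, choose $d$ with the largest ratio $\beta=H'(\xi;d)/N(d)$. The function $N$ is additive on the vectors that conform to $y-\xi$, so Lemma~\ref{lem:local} gives
\[
H'(\xi;v)\le\beta N(v)\qquad\text{for every $v$ that conforms to }y-\xi .
\]
For small $\theta>0$, the point $\xi'=\xi+\theta d$ lies in $[\xi,y]$ and satisfies $H(\xi')=H(\xi)+\beta\theta N(d)$. If $w\in[\xi',y]$ agrees with $\xi'$ on $W$, then
\[
H(w)\le H(\xi)+H'(\xi;w-\xi)\le H(\xi)+\beta\theta N(d)=H(\xi').
\]
Thus $\xi'$ is settled. Since $d\in\mathcal K$, we have $\xi'\in Z$. But $N(y-\xi')<N(y-\xi)$, which contradicts the choice of $\xi$.

Therefore $\xi_W=y_W$. As $\xi$ is settled, $H(y)\le H(\xi)$, and \eqref{eq:end} gives $\xi=y$. Hence $y-x\in\mathcal K$. \qed

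\begin{remark}\label{rem:general}
On a transport network, the positive results extend to arbitrary continuous concave utilities on bounded intervals. Approximate these uniformly by piecewise linear ones. By Lemma~\ref{lem:LP}, the circuits of the approximating markets belong to a finite list that depends only on the network, so one closed set $\mathcal K_M$ serves for all of them. For fixed $\varepsilon$ the maximizers in part A converge, and we then let $\varepsilon\to0$.
\end{remark}

\subsection{Proofs of Lemma~\ref{lem:LP} and Propositions~\ref{prop:transport} and~\ref{prop:dc}}\label{app:networks}

\subsubsection*{Proof of Lemma~\ref{lem:LP}}

A cell $P=P(p)$ is the projection of the set $\widehat P$ of maximizers of $\sum_\alpha f_\alpha(w_\alpha)-p\cdot z$ over $(z,w)\in\mathcal L$ with $z\ge0$. Let $I$ be the set of coordinates that are not constant on $\widehat P$, and let $\mathcal L_I$ consist of the vectors of $\mathcal L$ supported in $I$. The objective is a sum of concave terms and is constant on $\widehat P$, so each term is affine on $\widehat P$. At a relative interior point of $\widehat P$, each coordinate in $I$ is interior to its range over $\widehat P$. Near that point, all displacements in $\mathcal L_I$ are thus feasible, and the objective is affine along them. It is then constant along them, by optimality. Hence $\widehat P-\widehat P$ spans $\mathcal L_I$, and $L(P)$ is the projection of $\mathcal L_I$.

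Given a circuit $d\in L(P)$, choose $v\in\mathcal L_I$ of minimal support among the vectors whose $z$-part is a non-zero multiple of $d$. Suppose that a non-zero $v'\in\mathcal L$ has a strictly smaller support. Its $z$-part lies in $L(P)$ and is supported in $\supp d$, so it is a multiple of $d$. By the choice of $v$ it is zero. Subtracting a suitable multiple of $v'$ then reduces the support of $v$ without changing its $z$-part, which is a contradiction. \qed

\subsubsection*{Proof of Proposition~\ref{prop:transport}}

Apply Lemma~\ref{lem:LP} with $\mathcal L$ the kernel of the node balance matrix. The column of a site or of a consumption has one non-zero entry. The column of a link has the two entries $-1$ and $\gamma$. A minimal dependent set of columns that touches $r$ nodes has at most $r+1$ elements. By minimality its links connect these nodes, so at least $r-1$ of its elements are links. It therefore contains at most two sites.

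If it contains two sites, it contains no consumption and its links form a tree. Each leaf carries one of the two sites, since otherwise the flow on its link would vanish. The tree is thus a path between the two sites, possibly reduced to one node. An extra injection at one end is carried along the path and multiplied by $\gamma$ or $1/\gamma$ on each link. It must be offset by a lower injection at the other end. The two entries have opposite signs, and they have equal size if all efficiencies are $1$.

For the last statement, put a site at each node, the inelastic demand $V(q)=\bar pq$ on $[0,1]$ at node $2$, and a link of large capacity from node $1$ to node $2$. Then $B(z)=V(\gamma z_1+z_2)$ for $z\ge0$. The prices $(\gamma\lambda,\lambda)$ with $0<\lambda<\bar p$ give a segment with direction $(1,-\gamma)$. Up to scaling this is the only circuit with two entries, so $\rho(K)=1/\gamma$. \qed

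\subsubsection*{Proof of Proposition~\ref{prop:dc}}

\emph{(i).} On a tree, any line flows derive from phase angles. The market is thus a lossless transport network, with two opposite links for each line.

\medskip\noindent
\emph{(ii).} Choose a line $ab$ on a cycle. Let $y^0$ be the injection of one unit at $a$ and its withdrawal at $b$, and let $h$ be the corresponding vector of angles. Then $h_a>h_b$, the vector $h$ is harmonic at the other buses, and $h_b\le h\le h_a$. Let $c$ be a third bus on the cycle. If $h_c=h_a$, harmonicity propagates this maximum along the arc from $c$ to $b$ that avoids $a$, which is impossible. By symmetry $h_b<h_c<h_a$.

The Laplacian is symmetric, so the flow from $a$ to $b$ caused by a balanced injection $y$ is a positive constant times $h\cdot y$. Give each bus the utility $\bar pq$ on $[0,2]$ with $\bar p>0$, and put $\bar z=2\cdot\one+y^0$. Set the limit of $ab$ equal to the flow caused by $y^0$, and take the other limits large. Choose $p=\lambda\one-\mu h$ with $\mu>0$ and $0<p_k<\bar p$ for all $k$. For consumptions $q$ with $\one\cdot q=\one\cdot z$,
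\[
\bar p\,\one\cdot q-p\cdot z=\sum_k(\bar p-p_k)q_k+\mu\,h\cdot(z-q).
\]
This is maximal exactly when all demand is served and the line $ab$ is saturated from $a$ to $b$. Near $\bar z$, the cell $P(p)$ thus coincides with $\bar z+L_h$, and \eqref{eq:triple} gives the claim.

\medskip\noindent
\emph{(iii).} Take $ab$ in the block. By \cite{LEC}, the buses of the block can be numbered from $b$ up to $a$ so that every other bus has both a lower and a higher neighbour. Each line of the block then lies on a decreasing path from $a$ to $b$. The sum of these paths is a flow that is positive on every line of the block. Choose each susceptance equal to this flow divided by the drop in number. Lines outside the block carry no flow, so for these susceptances $h$ takes $r$ distinct values on the block. The differences $h_k-h_l$ are rational functions of the susceptances, and hence the same holds for almost all susceptances.

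Write these values as $h_{(1)}<\dots<h_{(r)}$, and let $g=h_{(i+1)}-h_{(i)}$ be the smallest gap. The numbers $h_{(r)}-h_{(i)}$ and $h_{(i+1)}-h_{(1)}$ have a sum of at least $rg$, so one of them is at least $rg/2>g$. This gives three distinct values whose spread is at least $rg/2$ and whose smaller gap is $g$. We conclude with the market of (ii) and the circuit \eqref{eq:triple}. \qed

\end{document}
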